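# The price of random observation in the management of Markov population dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manager pays $d$ for each observation of a population and then chooses the intensity, anywhere in $[0,\infty)$, of the exponential waiting time until the next one. We determine what such monitoring costs as $d\to0$. The basic task is to raise an alarm near the time $\tau$ at which a Markov process enters a closed set, with the discounted absolute timing error as penalty. For every right process with càdlàg paths, the optimal cost is within a factor $2+o(1)$ of an explicit path integral built from the Laplace transform of $\tau$. It is at most $(\frac12+o(1))\log^2(1/d)$ times the cost of exactly scheduled observation, and this factor is sharp. We then obtain exact asymptotics of the loss against continuous observation in impulse control, under differentiability and nondegeneracy assumptions on the fully observed problem. For a regime-switching logistic population we identify the coefficient of $\sqrt d$. When the harvesting boundary is crossed continuously, in any dimension, the loss per discounted harvest is asymptotic to $\frac14d\log^2(1/d)$ for crossing by drift and to $\frac16d\log^3(1/d)$ for crossing by diffusion.

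## 1. Introduction

### 1.1 Problem background

Field surveys are expensive, and their dates can seldom be fixed exactly. Yoshioka, Yaegashi and Tsujimura (2020) modeled this situation for nuisance algae below a dam. Their manager inspects the river at exponentially distributed intervals, may harvest at each inspection, and then selects one of two intensities for the next interval. They characterized the value function as a viscosity solution, computed policies, and proposed gamma waiting times as a further topic.

Their optimality equation does not show how much is lost by observing in this way, or which features of the dynamics determine the right intensity. We study these questions for a small observation cost. We allow all intensities, since bounded intensities generally leave a loss even when observation is free.

### 1.2 Mathematical background

Control at exogenous Poisson times was studied by Wang (2001) and Dupuis and Wang (2002). Dupuis and Wang (2005) found the convergence rate for stopping on a fixed grid. Two recent preprints treat the high-intensity limit (arXiv:2612.14872) and Erlang waiting times (arXiv:2612.16690). Hobson and Zeng (2022) let the intensity be controlled, but their controller sees the state continuously.

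Exactly scheduled adaptive observations were analyzed by Bayraktar and Kravitz (2015), Dyrssen and Ekström (2018), and Yoshioka and Tsujimura (2020). For a failure time without observable precursors, optimal inspection is classical (Barlow et al., 1963). Keller (1974) derived an inspection rate proportional to the square root of the hazard rate, and Viscolani (1992) considered random schedules. Our square-root laws descend from Keller's.

We borrow two further ideas. The viewpoint of tracking a stopping time was used by Niesen and Tchamkerten (2009) for noisy observations. Shortening the steps near a boundary is familiar from the walk on spheres (Muller, 1956).

We know of no earlier small-cost theory for an intensity that is chosen from the last observation and then held. The difficulty is that the state can change greatly while the intensity is frozen.

### 1.3 Contributions of this paper

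We overcome this difficulty with two inequalities that hold for every Markov process. One comes from the resolvent identity. The other comes from telescoping the logarithm of the intensity. They lead to three groups of results.

1. **Tracking (Theorem 3.3).** With discount rate $\delta$, monitoring costs
$$\inf_{\mu\ge\delta}\{d\mu+\mathbb E_ye^{-\mu\tau}\}$$
per unit time spent in the state $y$, up to an overall factor $2+o(1)$. No regularity of the dynamics or of the closed target set is needed. We also find the exact coefficient of $\sqrt d$ and the worst-case price of a random clock.

2. **General management problems (Theorem 3.4).** If waiting has a bounded cost rate, the tracking formula bounds the loss in impulse control from above. Under a polynomial margin condition it also gives a lower bound, and the loss is then at least of order $d\log^2(1/d)$.

3. **Exact laws (Theorems 4.1 and 4.2).** Under the differentiability and nondegeneracy assumptions stated there, we obtain the table below. Here $\Gamma$ is the rate at which regime switches create a cost of waiting, $\psi$ is the normalized distance to the harvesting region, and $M^*$ is the discounted number of optimal harvests.

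| Harvest triggered by | Loss | Approximate intensity |
|---|---|---|
| a regime switch | $2\sqrt d\,\mathbb E\int_0^\infty e^{-\delta t}\sqrt\Gamma\,dt$ | $\sqrt{\Gamma/d}$ |
| drift | $\frac14M^*d\log^2(1/d)$ | $\psi^{-1}\log(\psi^2/d)$ |
| diffusion | $\frac16M^*d\log^3(1/d)$ | $\frac12\psi^{-2}\log^2(\psi^2/d)$ |

### 1.4 Organization of this paper

Section 2 formulates the problems. Section 3 contains the general theory. Section 4 gives the exact laws and a comparison with gamma waiting times. Section 5 concludes. Two technical proofs are placed in **Appendices A** and **B**.

Throughout, $L=\log(1/d)$, and $c,C>0$ are constants independent of $d$ that may change between lines.

## 2. Mathematical model

### 2.1 System dynamics and control

The unharvested system $Y$ is a Borel right process with càdlàg paths in a Polish space $E$, with filtration $(\mathcal F_t)$. Its state may include several species and an environmental regime. Measurable means universally measurable.

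A harvest moves $y$ to $\Theta(y)$ and costs $K(y)$. The map $\Theta$ is continuous, and $K$ is bounded and continuous with $K\ge K_0>0$.

Set $T_0=0$. At time $T_k$ the manager chooses $\lambda_k\in[0,\infty)$, and
$$T_{k+1}=T_k+e_k/\lambda_k,$$
where the $e_k$ are independent unit exponential variables. For $k\ge1$ she may harvest once at $T_k$ before choosing $\lambda_k$. We write $Y_{T_k}$ and $Y_{T_k+}$ for the states before and after this decision. A policy $\pi$ may use the history up to $T_k$ and independent randomization, and must satisfy $T_k\to\infty$.

***Remark 1***

Revealing the past path, rather than only the current state, does not change the value of the management problem. It is a Markov decision process with state $Y_{T_k}$, so further information about the past acts only as randomization (Bertsekas and Shreve, 1978, Chapter 9).

### 2.2 Performance index

For a bounded Borel disutility $h$ and $\delta>0$, set
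$$J_d(y;\pi)=\mathbb E\Big[\int_0^\infty e^{-\delta t}h(Y_t)\,dt+\sum_{\rm harvests}e^{-\delta T_k}K(Y_{T_k})+d\sum_{k\ge1}e^{-\delta T_k}\Big]\tag{1}$$
and $\Phi_d=\inf_\pi J_d$.

We write $M(\pi)$ for the expected discounted number of harvests. The discounted occupation measure $\rho_\pi$ is defined by $\int f\,d\rho_\pi=\mathbb E\int_0^\infty e^{-\delta t}f(Y_t)\,dt$.

Let $G_\mu f(y)=\mathbb E_y\int_0^\infty e^{-\mu t}f(Y_t)\,dt$ be the resolvent of the unharvested system, and put $\mu_k=\lambda_k+\delta$. Conditionally on the history and the decisions at $T_k$,
$$\mathbb E\int_{T_k}^{T_{k+1}}e^{-\delta t}f(Y_t)\,dt=e^{-\delta T_k}G_{\mu_k}f(Y_{T_k+}).\tag{2}$$

### 2.3 Optimality equation under full observation

The benchmark is a manager who observes for free and harvests at arbitrary stopping times, repeatedly if she wishes. We use her optimality equation in the following form.

**(A1)** There is a bounded continuous $V$ with $u:=K+V\circ\Theta-V\ge0$. There is a bounded Borel $g\ge0$, vanishing outside $S:=\{u=0\}$, such that
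$$e^{-\delta t}V(Y_t)+\int_0^te^{-\delta s}(h-g)(Y_s)\,ds$$
is a martingale under every $\mathbb P_y$.

**(A2)** $\mathbb E_yu(Y_t)\le Ct$ for $y\in S$ and $t\ge0$.

Thus $u$ is the cost of a premature harvest, and $g$ is the cost rate of waiting. Applying the martingale between interventions gives
$$J_d(y;\pi)-V(y)=d\,\mathbb E\sum_{k\ge1}e^{-\delta T_k}+r(\pi),\qquad r(\pi)=\int g\,d\rho_\pi+\mathbb E\sum_{\rm harvests}e^{-\delta T_k}u(Y_{T_k}).\tag{3}$$

The same identity, without the observation cost, holds for fully observed policies. Hence $V$ is their value, and harvesting whenever the state is in $S$ is optimal. We denote the resulting process, occupation measure and harvest count by $Y^*$, $\rho^*$ and $M^*$. By (1) and (3),
$$K_0M(\pi)\le\|V\|_\infty+\|h\|_\infty/\delta+r(\pi).\tag{4}$$

We will use two simple consequences.

- **Boundedness.** Suppose each policy $\pi_d$ has bounded intensities, so that $M(\pi_d)<\infty$. If $r(\pi_d)\le o(1)(1+M(\pi_d))$, then (4) gives $M(\pi_d)=O(1)$ and $r(\pi_d)\to0$.
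- **Envelope property.** Let $V^s$ be the fully observed value with disutility $h+s\xi$. Then $V^s(y)\le V(y)+r(\pi)+s\int\xi\,d\rho_\pi$. If $V^s(y)$ is differentiable at $s=0$ and $r(\pi_d)\to0$, using both signs of $s$ gives $\int\xi\,d\rho_{\pi_d}\to\int\xi\,d\rho^*$. Likewise, differentiability under the perturbation $K+s$ gives $M(\pi_d)\to M^*$.

### 2.4 The tracking problem

In this problem $S$ is any closed set and $\tau=\inf\{t\ge0:Y_t\in S\}$. The manager observes the unharvested path as above and raises an alarm at an observation time $T_\kappa$, where $1\le\kappa\le\infty$. Each observation is paid for when it is ordered. Define
$$N=\mathbb E\sum_{0\le k<\kappa}e^{-\delta T_k},\qquad \Delta(\sigma)=\mathbb E\Big|\int_\tau^\sigma e^{-\delta t}dt\Big|,\qquad \mathcal C_d(y)=\inf\{dN+\Delta(T_\kappa)\}.$$

Let $\mathcal C_d^{\rm sch}$ be the corresponding value when she chooses each $T_{k+1}$ exactly at time $T_k$. Since she may randomize, $\mathcal C_d^{\rm sch}\le\mathcal C_d$.

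Our results are expressed through
$$\varphi_\mu(y)=\mathbb E_ye^{-\mu\tau},\qquad \ell_\varepsilon(y)=\inf_{\mu\ge\delta}\Big\{\mu+\frac{\varphi_\mu(y)}\varepsilon\Big\},\qquad n_y(\varepsilon)=\mathbb E_y\int_0^\tau e^{-\delta t}\ell_\varepsilon(Y_t)\,dt.\tag{5}$$
These quantities involve only the uncontrolled process.

## 3. Mathematical analysis

### 3.1 Two inequalities

The first inequality supplies lower bounds.

***Lemma 3.1***

*For bounded measurable $f\ge0$, let $\ell_\varepsilon[f]=\inf_{\mu\ge\delta}\mu(1+G_\mu f/\varepsilon)$. Then, for all $d,\varepsilon>0$ and $\mu\ge\delta$,*
$$\frac{d\varepsilon}{d+\varepsilon}\,G_\mu\ell_\varepsilon[f]\le d+G_\mu f.$$

**(Proof of Lemma 3.1)**

Put $a=1+d/\varepsilon$ and test the infimum at $a\mu$. The resolvent identity gives
$$G_\mu G_{a\mu}f=\frac{G_\mu f-G_{a\mu}f}{(a-1)\mu}\le\frac{G_\mu f}{(a-1)\mu}.$$
Therefore
$$G_\mu\ell_\varepsilon[f]\le a+\frac{a}{(a-1)\varepsilon}G_\mu f=\frac{d+\varepsilon}{d\varepsilon}(d+G_\mu f).\qquad\square$$

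Such inequalities can be summed along any policy. By (2) and (3), for $\xi\ge0$,
$$G_\mu\xi\le d+G_\mu g\ \text{ for all }\mu\ge\delta\quad\Longrightarrow\quad\int\xi\,d\rho_\pi\le J_d(y;\pi)-V(y)+d.\tag{6}$$

The second inequality supplies upper bounds. Let $m:E\to[\delta,\bar m]$ be measurable. An *$m$-cycle* uses the intensities $\lambda_k=m(Y_{T_k})-\delta$ until the first index $\kappa\ge1$ with $T_\kappa\ge\tau$.

***Lemma 3.2***

*An $m$-cycle started at any $y$ satisfies*
$$N\le1+\log(\bar m/\delta)+\mathbb E_y\int_0^\tau e^{-\delta t}m(Y_t)\,dt.$$

**(Proof of Lemma 3.2)**

Let $v_0=1$ and $v_k=e^{-\delta T_k}\mathbf 1_{\{T_k<\tau\}}$ for $k\ge1$, so that $N=\mathbb E\sum_kv_k$. Let $m_k=m(Y_{T_k})$, with $m_k=\delta$ if $T_k=\infty$.

The exponential density equals $\lambda_k$ times its tail. Hence, conditionally on the history at $T_k$,
$$\mathbb E[v_{k+1}m_{k+1}]=\lambda_k\,\mathbb E\int_{T_k\wedge\tau}^{T_{k+1}\wedge\tau}e^{-\delta t}m(Y_t)\,dt.$$
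Since $\lambda_k\le m_k$, we obtain
$$\mathbb E\sum_{k\ge0}v_{k+1}\frac{m_{k+1}}{m_k}\le\mathbb E_y\int_0^\tau e^{-\delta t}m(Y_t)\,dt.$$

Put $a_k=\log(m_k/\delta)\ge0$. From $x\ge1+\log x$ and $v_{k+1}\le v_k$,
$$v_{k+1}\frac{m_{k+1}}{m_k}\ge v_{k+1}+v_{k+1}a_{k+1}-v_ka_k.$$
The last two terms telescope to at least $-a_0\ge-\log(\bar m/\delta)$. $\square$

We also need the cost of being late. Suppose that an exponential delay of intensity $\mu-\delta$, beginning at $y\in S$, has expected discounted cost at most $D_\mu(y)$. By lack of memory, a step from $y$ with this intensity has expected delay cost at most
$$R(y,\mu)=\mathbb E_y\big[e^{-\mu\tau}D_\mu(Y_\tau)\big].$$
Summing over the steps of an $m$-cycle gives
$$R(y,m(y))\le\varepsilon\ \text{ for all }y\quad\Longrightarrow\quad\text{observation cost}+\text{delay cost}\le(d+\varepsilon)N.\tag{7}$$

### 3.2 The cost of tracking

Consider the measure $\mathbb T(B)=\mathbb E_y[\mathbf 1_B(\tau);\tau<\infty]$ on the predictable $\sigma$-field. Let $\gamma$ be the density of its absolutely continuous part with respect to $\mathbb P_y\otimes dt$. This is the hazard rate of $\tau$. It vanishes after $\tau$, and vanishes identically if $\tau$ is predictable.

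***Theorem 3.3***

*Let $S$ be closed, $y\notin S$, $\mathbb P_y(\tau<\infty)>0$ and $d\le1/\delta$. Write $n=n_y$ and $\mathcal C_d=\mathcal C_d(y)$.*

*(a) For every $\varepsilon>0$,*
$$\frac{d\varepsilon}{d+\varepsilon}\,n(\varepsilon)\le\mathcal C_d\le(d+\varepsilon)\Big[n(\varepsilon)+1+\log\Big(1+\frac1{\delta\varepsilon}\Big)\Big].$$
*The $\ell_\varepsilon$-cycle satisfies the upper bound.*

*(b) As $d\to0$,*
$$\tfrac12\,d\,n(d)\le\mathcal C_d\le(2+o(1))\,d\,n(d).$$
*If $n$ is slowly varying at zero, then $\mathcal C_d\sim d\,n(d)$.*

*(c) We have*
$$\lim_{d\to0}\frac{\mathcal C_d}{\sqrt d}=2\,\mathbb E_y\int_0^\tau e^{-\delta t}\sqrt{\gamma_t}\,dt.$$

*(d) We have $\mathcal C_d\le(\frac12+o(1))L^2\,\mathcal C_d^{\rm sch}$, where the $o(1)$ depends only on $d$ and $\delta$. The constant $\frac12$ cannot be lowered.*

**(Proof of Theorem 3.3)**

*(a)* Apply Lemma 3.1 to the process stopped at $\tau$, with $f=\mathbf 1_S$. Then $G_\mu f=\varphi_\mu/\mu$, so $\ell_\varepsilon[f]=\ell_\varepsilon$. Summing over $k<\kappa$ by (2) gives
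$$\frac{d\varepsilon}{d+\varepsilon}\,\mathbb E\int_0^{\tau\wedge T_\kappa}e^{-\delta t}\ell_\varepsilon(Y_t)\,dt\le dN+\mathbb E\int_{\tau\wedge T_\kappa}^{T_\kappa}e^{-\delta t}dt.$$
Since $\ell_\varepsilon\le\delta+1/\varepsilon$ and $d\delta\le1$, we have $d\varepsilon\ell_\varepsilon/(d+\varepsilon)\le1$. The missing integral over $(\tau\wedge T_\kappa,\tau)$ is therefore at most the penalty for an early alarm. This proves the lower bound.

For the upper bound take $D_\mu=1/\mu$ and $m=\ell_\varepsilon$. If $\mu$ attains the infimum in (5), then $m\ge\mu$ and $\varphi_m\le\varphi_\mu\le\varepsilon m$. Thus $R(\cdot,m)\le\varepsilon$, and (7) and Lemma 3.2 apply.

*(b)* Let $\vartheta_\varepsilon(s)=\inf_{\mu>0}(\mu+e^{-\mu s}/\varepsilon)$. It equals $1/\varepsilon$ for $s\le\varepsilon$ and $(1+\log(s/\varepsilon))/s$ for $s\ge\varepsilon$. On $\{t<\tau\}$, the Markov property gives $\ell_\varepsilon(Y_t)\ge\mathbb E[\vartheta_\varepsilon(\tau-t)\mid\mathcal F_t]$. Integration and Fatou's lemma give the first inequality in
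$$\big(\tfrac12+o(1)\big)\,\mathbb E_ye^{-\delta\tau}\,\log^2(1/\varepsilon)\le n(\varepsilon)\le\frac2{\sqrt{\delta\varepsilon}}.\tag{8}$$
For the second, note that $n(\varepsilon)\le\mu/\delta+1/(\mu\varepsilon)$ for every $\mu\ge\delta$, and take $\mu=\sqrt{\delta/\varepsilon}$.

By (8), the logarithmic term in (a) is negligible. Taking $\varepsilon=d$ proves the first claim. For the second, take $\varepsilon=\theta d$ and let $d\to0$. Then let $\theta\to\infty$ in the lower bound and $\theta\to0$ in the upper bound.

*(c)* Let $\Lambda_t=\mu_k$ on $(T_k,T_{k+1}]$. By (2), $N=\mathbb E\int_0^{T_\kappa}e^{-\delta t}\Lambda_t\,dt$. By lack of memory, the penalty for a late alarm is at least
$$\mathbb E\big[e^{-\delta\tau}\Lambda_\tau^{-1};\tau\le T_\kappa\big]\ge\mathbb E\int_0^{T_\kappa}e^{-\delta t}\frac{\gamma_t}{\Lambda_t}\,dt.$$
The last inequality holds because $\Lambda_t^{-1}\mathbf 1_{\{t\le T_\kappa\}}$ is predictable once the independent randomization and the $e_k$ are fixed.

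Use $d\Lambda+\gamma/\Lambda\ge2\sqrt{d\gamma}$ before $T_\kappa$, and $1+d\gamma\ge2\sqrt{d\gamma}$ on $(T_\kappa,\tau)$. Since $\mathbb E\int\gamma_t\,dt\le1$,
$$\mathcal C_d\ge2\sqrt d\,\mathbb E_y\int_0^\tau e^{-\delta t}\sqrt{\gamma_t}\,dt-d.$$

Conversely, let $m=\inf\{\mu\ge\delta:\varphi_\mu\le d\mu\}\le1/d$. Let $\mathbb Q$ be the finite measure $e^{-\delta t}\mathbf 1_{\{t<\tau\}}\,d\mathbb P_y\,dt$. By (7) and Lemma 3.2,
$$\frac{\mathcal C_d}{\sqrt d}\le2\int_0^\infty\mathbb Q\big(\sqrt d\,m(Y_t)>a\big)\,da+o(1).$$

Put $Z_t^\mu=\mu\varphi_\mu(Y_t)\mathbf 1_{\{t<\tau\}}$. For $a>\delta\sqrt d$, the integrand equals $\mathbb Q(Z^\mu>a^2)$ with $\mu=a/\sqrt d$. Since $\int Z^\mu d\mathbb Q\le1$, the integrand is at most $\min(1/\delta,a^{-2})$. **Appendix A** shows that $Z^\mu\to\gamma$ in $\mathbb Q$-measure. By the reverse Fatou lemma, the upper limit of the integral is at most
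$$\int_0^\infty\mathbb Q(\gamma\ge a^2)\,da=\int\sqrt\gamma\,d\mathbb Q.$$

*(d)* First consider a deterministic target time. When it is $s$ time units away, $\ell_\varepsilon\le\delta+\vartheta_\varepsilon(s)$. Uniformly in the target,
$$n(\varepsilon)\le1+\int_0^1\vartheta_\varepsilon(s)\,ds+\vartheta_\varepsilon(1)/\delta=\tfrac12\log^2(1/\varepsilon)+O(\log(1/\varepsilon)).$$
By (a) with $\varepsilon=d/L$, the manager can obtain an observation after any such target at total cost at most $d'=(\frac12+o(1))dL^2$, including the penalty for lateness.

Now imitate a scheduled rule. After passing a target, reconstruct the rule's decisions from the revealed path. Raise the alarm if the rule has done so, and otherwise aim at its next observation time. This gives $\mathcal C_d\le\mathcal C_{d'}^{\rm sch}\le(d'/d)\,\mathcal C_d^{\rm sch}$.

If $\tau\equiv t$, then $\mathcal C_d^{\rm sch}\le d$. On the other hand, (a) with $\varepsilon=dL$ and (8) give $\mathcal C_d\ge(\frac12+o(1))e^{-\delta t}dL^2$. Since $t>0$ is arbitrary, the constant is sharp. $\square$

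### 3.3 The loss in the management problem

Take $S=\{u=0\}$. For a possibly randomized stopping time $\sigma$ of the unharvested system, set
$$r(\sigma)=\mathbb E_y\Big[\int_0^\sigma e^{-\delta t}g(Y_t)\,dt+e^{-\delta\sigma}u(Y_\sigma)\Big].$$
The *margin condition* holds at $y$ with exponent $q\ge1$ if $\Delta(\sigma)^q\le Cr(\sigma)$ for all $\sigma$. It says that a nearly optimal first harvest occurs at nearly the optimal time.

***Theorem 3.4***

*Assume (A1) and (A2), and let $\bar n=\sup_yn_y$. For small $d$,*
$$\sup_y\,(\Phi_d-V)(y)\le Cd\,(\bar n(d)+L).$$
*If $y\notin S$, $\mathbb P_y(\tau<\infty)>0$, and the margin condition holds at $y$, then*
$$\Phi_d(y)-V(y)\ge\tfrac12\,d\,n_y\big(d^{1/(2q)}\big)-Cd\ge c\,dL^2.$$
*If in addition $\bar n(\varepsilon)\le Cn_y(\sqrt\varepsilon)$ for small $\varepsilon$, the loss at $y$ has exact order $d\,n_y(d)$.*

**(Proof of Theorem 3.4)**

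Repeat $\ell_d$-cycles and harvest at the end of each. By (3) we may take
$$D_\mu=G_\mu g+\mu G_\mu u,\tag{9}$$
which is at most $C/\mu$ on $S$. Hence $R(\cdot,\ell_d)\le Cd$, and
$$J_d-V\le Cd\,(\bar n(d)+L)(1+M).$$
The upper estimate in (8) holds for all initial states, so $M=O(1)$. This proves the upper bound and shows that the loss is $O(\sqrt d)$.

Next take a policy within $d$ of optimal, and regard its first harvest $\sigma$ as an alarm. Then $r(\sigma)\le C\sqrt d$, so $\Delta(\sigma)\le C\varepsilon$ for $\varepsilon=d^{1/(2q)}$. Theorem 3.3(a), with observation cost $\varepsilon$, gives $\varepsilon N+C\varepsilon\ge\varepsilon n_y(\varepsilon)/2$. The policy pays at least $d(N-1)$ for observations. With (8), this proves the lower bound.

For the last claim, iterate $n_y(\varepsilon)\le\bar n(\varepsilon)\le Cn_y(\sqrt\varepsilon)$ and use that $n_y$ is nonincreasing. $\square$

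***Remark 2***

In optimal stopping, where the first harvest ends the problem, $\bar n$ may be replaced by $n_y$. Moreover, the margin condition then holds with $q=2$ for almost every value of the fixed cost.

Indeed, the value $v(s)$ at $y$ with cost $K+s$ is concave and Lipschitz in $s$, hence twice differentiable almost everywhere. At such a point, say $s=0$,
$$v(0)+sv'(0)-Cs^2\le v(s)\le v(0)+r(\sigma)+s\,\mathbb Ee^{-\delta\sigma}$$
for all $s$. Thus $|\mathbb Ee^{-\delta\sigma}-v'(0)|\le C\sqrt{r(\sigma)}$. Apply this to $\sigma\wedge\tau$ and $\sigma\vee\tau$, and use
$$r(\sigma\wedge\tau)+r(\sigma\vee\tau)=r(\sigma),\qquad \delta\Delta(\sigma)=\mathbb Ee^{-\delta(\sigma\wedge\tau)}-\mathbb Ee^{-\delta(\sigma\vee\tau)}.$$

## 4. Application to population dynamics

### 4.1 Regime-switching logistic populations

We now consider the dynamics of Yoshioka et al. (2020). The state is $Y=(\alpha,X)$, where $\alpha$ is a finite Markov chain with switching rates $w_{i,j}$ and $X\in(0,1]$. Let
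$$dX_t=X_t(a_{\alpha_t}-b_{\alpha_t}X_t)\,dt,\qquad \Theta(i,x)=(i,(1-\bar z)x),$$
with $b_i>0$, $a_i\le b_i$ and $0<\bar z<1$. Assume $h(i,\cdot),K(i,\cdot)\in C^2[0,1]$.

***Theorem 4.1***

*Conditions (A1) and (A2) hold for every $\delta>0$. Put*
$$\Gamma(i,x)=\sum_{j\ne i}w_{i,j}\,g(j,x).$$
*Fix $y$. Suppose that $V(y)$ is Gâteaux differentiable with respect to $h\in C^2$, and that $Y^*$ spends no time at an equilibrium of the current regime. Then*
$$\lim_{d\to0}\frac{\Phi_d(y)-V(y)}{\sqrt d}=2\,\mathbb E_y\int_0^\infty e^{-\delta t}\sqrt{\Gamma(Y^*_t)}\,dt.$$

No threshold structure is assumed. Since $V(y)$ is continuous and concave in $h$, the differentiability assumption holds on a dense $G_\delta$ set of disutilities $h(i,x)$, by Mazur's theorem (Phelps, 1993, Theorem 1.20).

**(Proof of Theorem 4.1)**

*Step 1: regularity.* Under full observation, harvest times can be taken adapted to the regime path. The same policies are therefore available for all initial populations $x$. Policies with large $M$ are worse than never harvesting, so we may restrict to $M\le C$.

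For fixed regime path and harvest times, $X_t=x/(A_t+B_tx)$ with $A_t>0$ and $B_t\ge0$. Its first two derivatives with respect to $\log x$ are bounded by $1$. The value $V(i,\cdot)$ is thus Lipschitz and semiconcave in $\log x$. Define
$$g(i,x)=x(a_i-b_ix)\,\partial_xV(i,x)+\sum_{j\ne i}w_{i,j}\big(V(j,x)-V(i,x)\big)-\delta V(i,x)+h(i,x),$$
with the one-sided derivative in the direction of the flow. This function is bounded, and Dynkin's formula gives the martingale in (A1).

The dynamic programming principle for impulse control states that $u\ge0$, and that $e^{-\delta t}V(Y_t)+\int_0^te^{-\delta s}h(Y_s)\,ds$ is a submartingale which is a martingale until $\tau$ (Davis, 1993, Chapter 5). Hence $g\ge0$, with $g=0$ outside $S$. Condition (A2) holds because $u$ is bounded and Lipschitz along the flows.

Call $(i,x)$ *regular* if $x<1$ and every $V(j,\cdot)$ is differentiable at $x$ and at $(1-\bar z)x$. Only countably many states are not regular. At regular states, $g$ and the derivative of $u$ along the flow are continuous. The latter vanishes at regular states of $S$, where $u$ has a minimum.

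The flows are strictly monotone away from equilibria, so $\rho^*$ has no atoms. If $r(\pi_d)\to0$, the envelope property gives $\rho_{\pi_d}\to\rho^*$ weakly. Skorokhod's representation and Fatou's lemma then give the following fact.

**(F)** If uniformly bounded functions $\xi_d$ satisfy $\limsup\xi_d(y_d)\le\xi(y')$ whenever $y_d$ tends to a regular state $y'$, then $\limsup\int\xi_d\,d\rho_{\pi_d}\le\int\xi\,d\rho^*$. The analogous statement holds for lower limits.

Let $G_\mu^0$ be the resolvent killed at the first switching time $\sigma_1$, and put $\nu=(2\sqrt d)^{-2/3}$.

*Step 2: lower bound.* Set
$$\Gamma_\mu(i,x)=\sum_{j\ne i}w_{i,j}\,\mu G_\mu^0g(j,x).$$
Splitting the path at the switching times $\sigma_l$ gives, for $\mu'\ge\mu$,
$$\frac1{\mu'}G_\mu\Gamma_{\mu'}=\mathbb E\sum_{l\ge1}e^{-\mu\sigma_l}G_{\mu'}^0g(Y_{\sigma_l})\le G_\mu g.\tag{10}$$

Let $\underline\Gamma=\inf_{\mu\ge\nu}\Gamma_\mu$ and $\xi_d=\sqrt{\underline\Gamma}\,\mathbf 1_{\{\underline\Gamma\ge1/\nu\}}$. Then
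$$2\sqrt d\,\xi_d\le d\mu+\Gamma_\mu/\mu\quad(\mu\ge\nu),\qquad 2\sqrt d\,\xi_d\le2\sqrt{d\nu}\,\Gamma_\nu=\Gamma_\nu/\nu.$$
Use the first inequality for $\mu\ge\nu$ and the second for $\mu<\nu$. By (10), the function $2\sqrt d\,\xi_d$ satisfies the hypothesis of (6).

We have $\xi_d(y_d)\to\sqrt{\Gamma(y')}$ whenever $y_d$ tends to a regular $y'$. Policies within $d$ of optimal have $r\to0$ by Theorem 3.4. Hence (6) and (F) give the lower bound.

*Step 3: upper bound.* Repeat cycles, harvesting at the end of a cycle unless a switch has occurred after its entrance time $\tau$. We may then take $D_\mu=G_\mu g+\mu G_\mu^0u$.

On $S$ we have $\mu D_\mu\le C$. By Step 1, $\mu D_\mu\to g(y')$ as $\mu\to\infty$ and the argument tends within $S$ to a regular $y'$. It follows that $\mu R\le C$, and that
$$\limsup\mu R(y'',\mu)\le g(y')\qquad(\mu\to\infty,\ y''\to y'\text{ regular}).\tag{11}$$
Indeed, the events $\{\tau>\mu^{-1/2}\}$ and $\{\sigma_1\le\mu^{-1/2}\}$ contribute $o(1)$. Outside them, $Y_\tau$ is a point of $S$ within $o(1)$ of $y'$.

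Let $s(y)\in[0,\infty]$ be the time at which the flow from $y$ reaches $S$ without switching. Conditioning on the first switch gives
$$R(y,\mu)\le\frac C\mu e^{-\mu s(y)}+\frac{\bar\Gamma_\mu(y)}{\mu^2},\qquad \bar\Gamma_\mu(y)=\mu^2\,\mathbb E_y\big[e^{-\mu\sigma_1}R(Y_{\sigma_1},\mu)\big].$$
The function $\bar\Gamma=\sup_{\mu\ge\nu}\bar\Gamma_\mu$ is uniformly bounded. By (11), its upper limit in the sense of (F) is at most $\Gamma$. Choose
$$m=\nu+\sqrt{\bar\Gamma/d}+\min\{d^{-2},2L/s\}.$$
Then $R(\cdot,m)\le d+Cd^2$.

Between switches and before $\tau$, the quantity $s(Y_t)$ is infinite or decreases at unit speed. On each such segment, the last term of $m$ has discounted integral at most $CL^2$ times the initial discount factor. Every cycle that ends without a harvest contains a switch. So the expected discounted number of cycles and segments is at most $C(1+M)$. By (7) and Lemma 3.2,
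$$J_d-V\le(2+Cd)\sqrt d\int\sqrt{\bar\Gamma}\,d\rho_\pi+Cd\nu+CdL^2(1+M).$$
Thus $M=O(1)$ and $r\to0$, and (F) completes the proof. $\square$

### 4.2 Continuous crossing of the harvesting boundary

We return to a general state space and assume that the boundary of $S$ is described by one coordinate.

**(B)** There is a bounded continuous $\psi$ with $S=\{\psi\le0\}$ such that, under every $\mathbb P_y$,
$$d\psi(Y_t)=\beta(Y_t)\,dt+\sigma(Y_t)\,dW_t,$$
where $W$ is a Brownian motion and $\beta$ and $\sigma\ge0$ are bounded. We have $c(\psi^+)^2\le u\le C(\psi^+)^2$. For some $x_*>0$, we have $\psi\circ\Theta\ge x_*$ on $\{|\psi|\le x_*\}$. Finally, one of the following holds.

- *Drift ($p=1$).* $\sigma\equiv0$, $\beta\to-1$ uniformly as $\psi\to0$, and $c|\psi|\le g\le C|\psi|$ on $\{-x_*\le\psi\le0\}$.
- *Diffusion ($p=2$).* $\sigma\to1$ uniformly as $\psi\to0$, and $g\ge c$ on $\{-x_*\le\psi<0\}$.

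***Remark 3***

Condition (B) expresses nondegenerate smooth pasting. Consider a single population $dX=f(X)\,dt+\sigma_0(X)\,dW$ on $[0,1]$ with proportional harvesting and smooth data. Suppose $S=[b,1]$ with $0<b<1$, $V$ is smooth on $(0,b)$, and $u'(b-)=0<u''(b-)$.

Then (B) holds with $\psi=(b-x)/f(b)$ if $\sigma_0\equiv0$ and $f(b)>0$. It holds with $\psi=(b-x)/\sigma_0(b)$ if $\sigma_0(b)>0$. To check the bounds on $g$, let $\mathcal A$ be the generator. The function $(\mathcal A-\delta)(K+V\circ\Theta)+h$ is smooth near $b$. It equals $(\mathcal A-\delta)u$ on the left and $g$ on the right.

***Theorem 4.2***

*Assume (A1) and (B). Let $y\notin S$, and suppose that $V(y)$ is differentiable with respect to the fixed harvesting cost. Then*
$$\lim_{d\to0}\frac{\Phi_d(y)-V(y)}{d\log^{p+1}(1/d)}=\frac{M^*}{2(p+1)}.$$

By concavity, the differentiability assumption excludes at most countably many values of the fixed cost.

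**(Proof of Theorem 4.2)**

Write $\mathcal Lw=\beta w'(\psi)+\frac12\sigma^2w''(\psi)$, and define $R$ using (9). Fix a small $\eta>0$ and then a sufficiently small $x_0\in(0,x_*)$. The constants $c,C$ may depend on these choices, but those in $O(\eta)$ do not.

**Appendix B** shows that (A2) holds and that, for $\mu=\omega^p/p$ with $\omega\ge\omega_0$,
$$R(\cdot,\mu)\le C\omega^{-2}e^{-(1-\eta)\omega\min(\psi,x_0)}\quad\text{on }\{\psi>0\},\tag{12}$$
$$G_\mu g\ge c\,\omega^{-2}e^{-(1+\eta)\omega\psi}\quad\text{on }\{0<\psi\le x_0\}.\tag{13}$$

*Step 1: upper bound.* Let $\varepsilon=d/L$, and let $s_1\ge4/\eta$ be a large constant. For $x=\psi\ge0$, put
$$\tilde x=\min(x,x_0)+\sqrt\varepsilon,\qquad l=\log(\tilde x^2/\varepsilon),\qquad s=l+s_1.$$
Choose
$$m=\frac1p\Big(\frac s{(1-\eta)\tilde x}\Big)^p\ \text{ outside }S,\qquad m=C/\varepsilon\ \text{ on }S.$$
For $s_1$ large, (12) applies. Since $le^{-l/2}\le1$, outside $S$ we have
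$$R(\cdot,m)\le C\tilde x^2s_1^{-2}\exp\big(-l(1-e^{-l/2})\big)\le C\varepsilon s_1^{-2}\le\varepsilon.$$
The same bound holds on $S$ by (A2). Also $cL\le m\le C/\varepsilon$ everywhere, and $m\le CL^p$ on $\{\psi\ge x_0\}$.

Let $w(x)=s^{p+1}/(2(p+1))$ and $\bar w=w(x_0)\sim L^{p+1}/(2(p+1))$. On $(0,x_0)$,
$$w'=\frac{s^p}{\tilde x},\qquad w''=-\frac{s^p}{\tilde x^2}\Big(1-\frac{2p}s\Big).$$
Thus $w$ is concave on $[0,\infty)$, and $\bar w-w\le x_0w'$ on $(0,x_0)$. For small $x_0$, these formulas give
$$-\mathcal Lw-\delta(\bar w-w)\ge(1-O(\eta))\,m\quad\text{on }\{0<\psi<x_0\}.$$

Apply the Itô–Tanaka formula to $e^{-\delta t}(w-\bar w)$. The local time term at $x_0$ is nonpositive. For every initial state we obtain
$$\mathbb E\int_0^\tau e^{-\delta t}m(Y_t)\,dt\le(1+O(\eta))\,\bar w\,\mathbb Ee^{-\delta\tau}+CL^p.$$
In an $m$-cycle, $\mathbb Ee^{-\delta\tau}\le\mathbb Ee^{-\delta T_\kappa}+\delta/\inf m$. Repeat these cycles and harvest at the end of each. By (7) and Lemma 3.2,
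$$J_d-V\le(d+\varepsilon)\big[(1+O(\eta))\,\bar wM+CL^p(1+M)\big].$$
Hence $M=O(1)$ and $r\to0$, so $M\to M^*$. Letting $d\to0$ and then $\eta\to0$ proves the upper bound.

*Step 2: a lower bound on the monitoring rate.* Now let $\varepsilon=dL$ and $x_1=\sqrt{dL^5}$. For $x=\psi\in[x_1,x_0]$, put
$$s=\log(x^2/\varepsilon),\qquad\omega_x=\frac s{(1+2\eta)x},\qquad\mu_x=\frac{\omega_x^p}p.$$
We claim that $\ell_\varepsilon[g]\ge\mu_x$ for small $d$. Only $\mu\le\mu_x$ needs checking. For such $\mu$,
$$\frac{\mu G_\mu g}\varepsilon\ge\frac c\varepsilon\,\omega_x^{p-2}e^{-(1+\eta)\omega_xx}\ge c\,\mu_x\,s^{-2}e^{\eta s/(1+2\eta)}\ge\mu_x.$$
The first inequality follows from (13) and $p\le2$ when $\mu\ge\omega_0^p/p$. For smaller $\mu$ it follows from $\mu G_\mu g\ge\delta G_{\omega_0^p/p}g\ge c$. The last inequality uses $s\ge4\log L\to\infty$.

*Step 3: location of the harvests.* Take policies within $d$ of optimal. By Step 1, $r\le CdL^3$, and so $M\to M^*$. Call a harvest *good* if $-x_*\le\psi\le x_1$ just before it. We show that the expected discounted number $M_{\rm bad}$ of other harvests tends to zero.

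Harvests with $\psi>x_1$ contribute at most $Cr/x_1^2\to0$.

Let $\zeta$ be the first time at which $\psi(Y)\le-x_*$ or a harvest is made with $\psi>x_*$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ below $-x_*$ and to $0$ above $-x_*/2$. Then $|\mathcal L\chi|\le Cg$, and each harvest before $\zeta$ resets $\chi(\psi)$ to zero. Itô's formula bounds the discounted probability of the first alternative by $Cr$. The bound $u\ge cx_*^2$ does the same for the second.

Thus $\mathbb Ee^{-\delta\zeta}\le Cr$. By (4), applied conditionally at $\zeta$, all harvests from $\zeta$ onward contribute at most $Cr$. Therefore $M_{\rm bad}\to0$.

*Step 4: conclusion.* Let $w=0$ for $x\le x_1$, and $w'=\chi_0(x)s^p/x$ for $x>x_1$. Here $\chi_0$ is a fixed smooth cutoff equal to $1$ below $x_0/2$ and to $0$ above $x_0$. Then
$$\bar w:=w(x_0)\sim\frac{L^{p+1}}{2(p+1)},\qquad\bar w-w(\psi(y))\le CL^p.$$
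Differentiation and Step 2 give
$$-\mathcal Lw\le(1+O(\eta))\,\ell_\varepsilon[g]+CL^p.$$

Apply the Itô–Tanaka formula to $e^{-\delta t}(w-\bar w)$ along the harvested path. The local time term at $x_1$ and the discount term are nonnegative. A good harvest raises $w$ by $\bar w$, and any other lowers it by at most $\bar w$. Therefore
$$(1+O(\eta))\int\ell_\varepsilon[g]\,d\rho_\pi\ge\bar w\,(M-2M_{\rm bad})-CL^p.$$
Since $d\varepsilon/(d+\varepsilon)\sim d$, Lemma 3.1 and (6) give the lower bound after letting $d\to0$ and $\eta\to0$. $\square$

***Remark 4***

For deterministic dynamics, exactly scheduled observations lose at most $dM^*$. The factor $\frac14\log^2(1/d)$ is then caused entirely by the randomness of the clock.

### 4.3 Gamma waiting times

Let $\Phi_d^\theta$ be the value when waiting times are gamma distributed with fixed shape $\theta\ge1$ and a scale chosen by the manager.

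***Proposition 4.3***

*Under (A1),*
$$\frac{\Phi_d-V}{\lceil\theta\rceil}-d\le\Phi_d^\theta-V\le\Phi_d-V.$$

**(Proof of Proposition 4.3)**

A gamma variable is distributed as one of larger shape multiplied by an independent beta variable. Randomizing the scale therefore shows that $\Phi_d^\theta$ is nonincreasing in $\theta$.

For an integer shape $j$, each waiting time can be imitated by $j$ exponential steps. At cost $d/j$ per observation, these cost at most $d$ times the discount factor at the start of the interval. Hence $\Phi_{d/j}\le\Phi_d^j+d$. Finally, (3) gives $\Phi_{d/j}-V\ge(\Phi_d-V)/j$. $\square$

Thus, whenever the limits in Theorems 4.1 and 4.2 are positive, no fixed shape $\theta\ge1$ improves the order of the loss.

## 5. Conclusions

The cost of tracking an entrance time by controlled Poisson observation is determined, within a factor $2+o(1)$, by one integral along the uncontrolled path. The same method gives exact management losses under the assumptions of Section 4. Their order depends on whether harvesting is triggered by a regime switch, by drift, or by diffusion. In the last two cases the constant per harvest does not depend on the biological or economic parameters.

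Several questions remain open. We have not shown that the factor $2$ is optimal. The general bounds in Theorem 3.4 need not match when $n_y$ grows like a power. Exact constants for gamma waiting times, and the effect of an upper limit on the intensity that grows as $d\to0$, are not determined here.

## Appendix A: Recovering the hazard rate

We prove that $Z^\mu\to\gamma$ in $\mathbb Q$-measure. Differentiation results of this type go back to Airault and Föllmer (1974).

For a predictable set $B$, put
$$Z_t^\mu[B]=\mathbb E\big[\mu e^{-\mu(\tau-t)}\mathbf 1_B(\tau)\mathbf 1_{\{t<\tau<\infty\}}\mid\mathcal F_t\big].$$
Fubini's theorem gives $\mathbb E\int_0^\infty Z_t^\mu[B]\,dt\le\mathbb T(B)$.

Choose a predictable $\mathbb P_y\otimes dt$-null set $B$ that carries the singular part of $\mathbb T$. Then
$$Z_t^\mu=\mathbb E\Big[\int_t^\infty\mu e^{-\mu(s-t)}\gamma_s\,ds\,\Big|\,\mathcal F_t\Big]+Z_t^\mu[B].$$
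The first term converges to $\gamma$ in $L^1(\mathbb P_y\otimes dt)$, because the kernels form an approximate identity and conditional expectation is a contraction.

For the second term, fix $\eta>0$. There is a finite union $B'$ of rectangles $F\times(t_1,t_2]$, with $F\in\mathcal F_{t_1}$, such that $(\mathbb T+\mathbb Q)(B\triangle B')<\eta$. We have
$$Z^\mu[B]\le Z^\mu[B\setminus B']+Z^\mu[B'],$$
and the first summand has $\mathbb Q$-integral at most $\eta$.

If $t$ is not an endpoint of a rectangle, let $t'\le\infty$ be the next endpoint. Outside $B'$ we have $Z_t^\mu[B']\le\mu e^{-\mu(t'-t)}\to0$. Since $\mathbb Q(B')<\eta$ and $\eta$ is arbitrary, $Z^\mu[B]\to0$ in $\mathbb Q$-measure. $\square$

## Appendix B: Estimates near the harvesting boundary

Assume (A1) and (B), and let $\mu=\omega^p/p$. For $y\in S$,
$$\mathbb E_yu(Y_t)\le C\,\mathbb E_y\big(\psi(Y_t)-\psi(y)\big)^2\le C\min(1,t+t^2).$$
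This proves (A2).

We next show that, uniformly on $\{\psi=0\}$ and for large $\omega$,
$$c\,\omega^{-2}\le G_\mu g\le D_\mu\le C\omega^{-2}.\tag{14}$$

If $p=1$, then $|\psi(Y_t)|\le Ct$, and $\psi(Y_t)\le-t/2$ for small $t$. Thus $g(Y_t)\le Ct$ and $u(Y_t)\le Ct^2$, while $g(Y_t)\ge ct$ for small $t$. Integration gives (14).

If $p=2$, the upper bound follows from (A2). The Itô isometry gives $\mathbb E(\psi(Y_t)-W_t)^2=o(t)$ uniformly. Hence $\mathbb P(-x_*\le\psi(Y_t)<0)\ge1/4$ for small $t$, which gives the lower bound.

It remains to estimate $\varphi_\mu$. Choose a smooth $F$ with $0\le F'\le1$, $F(x)=x$ on $[0,x_0]$, and $F'=0$ above $2x_0$. For $v=e^{-\theta\omega F}$,
$$\frac{\mathcal Lv}v=-\beta\theta\omega F'+\frac{\sigma^2}2\big(\theta^2\omega^2F'^2-\theta\omega F''\big).$$
For $\theta=1-\eta$, small $x_0$ and large $\omega$, this is at most $\mu$ on $\{\psi>0\}$. Optional stopping yields
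$$\varphi_\mu\le e^{-(1-\eta)\omega\min(\psi,x_0)}.$$

Similarly, $e^{-\mu t-(1+\eta)\omega\psi(Y_t)}$ is a submartingale until $\psi(Y)$ leaves $(0,2x_0)$. On $\{0<\psi\le x_0\}$ we obtain, for large $\omega$,
$$\varphi_\mu\ge e^{-(1+\eta)\omega\psi}-e^{-2(1+\eta)\omega x_0}\ge\tfrac12e^{-(1+\eta)\omega\psi}.$$

Starting outside $S$, we have $\psi(Y_\tau)=0$ on $\{\tau<\infty\}$, and $G_\mu g(y)=\mathbb E_y[e^{-\mu\tau}G_\mu g(Y_\tau)]$. Combining the two bounds on $\varphi_\mu$ with (14) proves (12) and (13). $\square$
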